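# The Bias and Sample Complexity of Constant-Stepsize Q-Learning on Every MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the steady-state bias of synchronous constant-stepsize Q-learning on every finite discounted MDP, up to logarithmic factors in the stepsize and an explicit higher-order term. The characterization is non-asymptotic, allows arbitrary ties and near-ties, and involves the dimension only through a logarithm. The bias is governed by the *width* of near-optimal policies, a deterministic quantity defined by a Lyapunov equation. The lower bound projects the nonsmooth steady state onto linear functions of the noise and shows that Q-learning cannot do much better than the best linear stochastic approximation. As a consequence, we obtain upper and lower bounds on the sample complexity of tail-averaged Q-learning that match on each individual MDP, up to logarithms and a burn-in term. We also show that Richardson-Romberg extrapolation improves no guarantee that is monotone in the action gaps by more than a logarithm, and we exhibit MDPs on which the error has a Tracy–Widom limit.

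## 1. Introduction

Q-learning (Watkins and Dayan 1992) is the standard example of contractive stochastic approximation (SA) with a nondifferentiable operator. With a constant stepsize $\alpha\in(0,1]$, its synchronous form updates every state-action pair $z$ by

$$
q_{t+1}(z)=(1-\alpha)q_t(z)+\alpha\Big(r_t(z)+\gamma\max_a q_t(x_t(z),a)\Big),\tag{1}
$$

where $r_t(z)$ is a sampled reward and $x_t(z)$ is a sampled next state. The iterates converge in law to a steady state $q^{(\alpha)}$ whose mean is at least the optimal Q-function $q^*$. Averaging the iterates does not remove this bias.

Zhang, Huo, Chen and Xie (2024) proved that $\mathbb E q^{(\alpha)}-q^*=\sqrt\alpha\,\mathbb EY+O(\alpha^{3/4})$ for a fixed MDP. Under nondegenerate noise, $\mathbb EY\ne0$ exactly when an accessible state has tied optimal actions. Their argument does not give the size of $\mathbb EY$, and it treats an arbitrarily small action gap like a large one. They ask for non-asymptotic results in terms of the stepsize and the degree of nonsmoothness.

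The non-asymptotic theory is sharp in the worst case. With effective horizon $H=1/(1-\gamma)$, Q-learning needs $\widetilde\Theta(H^4/\varepsilon^2)$ iterations on the hardest MDPs (Li et al. 2024). Instance-dependent upper bounds are also known (Wainwright 2019, Li et al. 2023). To our knowledge, no earlier result gives matching bounds for the algorithm on an arbitrary given MDP.

**Our Contributions:** We attach a width $W(\pi)$ to each randomized policy and initial pair. Our main result, Theorem 2, states informally that

$$
\|\mathbb E q^{(\alpha)}-q^*\|_\infty\ \approx\ \max_\pi\big\{\sqrt\alpha\,W(\pi)-(\text{suboptimality of }\pi)\big\}
$$

on every MDP, where the maximum also runs over initial pairs. The same expression gives the distance between Q-learning and its linearization. It therefore identifies when the theory of smooth SA applies.

Theorem 4 converts this into a sample complexity. Up to logarithms and a burn-in term, the number of iterations that tail-averaged Q-learning needs, with its best constant stepsize, is

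$$
\frac{\mathcal V}{\varepsilon^2}+\frac{H}{\varepsilon^2}\max_{\pi\ \varepsilon\text{-optimal}}W(\pi)^2 .
$$

Here $\mathcal V$ is the classical asymptotic variance. The second term is the price of nonsmoothness.

Theorem 5 concerns Richardson-Romberg (RR) extrapolation. The action gaps of any MDP can be enlarged so that the extrapolated bias is at least the original unextrapolated bias divided by a logarithm, up to the same higher-order term. Theorem 3 solves one family of MDPs exactly and finds a Tracy–Widom law.

### 1.1. Challenges of Applying Existing Techniques

Contraction arguments charge the full standard deviation of the noise at every step. This is too large where no actions compete. Linearization around an optimal policy charges nothing, which is too small near a tie. Charging only the local noise at tied states also fails, because two tied actions can lead to regions whose errors fluctuate slowly and independently (Section 3).

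A lower bound faces a further difficulty. The steady state is not Gaussian, and the bias itself shifts the action gaps that produce it. The lower bound of Li et al. (2024) handles this by a direct computation on one small MDP.

### 1.2. Linear Projection Technique

**Step 1: Reduction to additive Gaussian noise.** We apply a slightly convex or slightly concave function to each coordinate of the error. Its curvature absorbs the multiplicative noise and changes the additive noise by a predictable factor close to one. A convex-order comparison removes that factor, and a strong approximation replaces the noise by Brownian motion.

**Step 2: Upper bound from any linear SA.** Replace the maximum in (1) by a linear map. The resulting process bounds Q-learning from above once a confidence bonus is added to each estimated advantage. We optimize over the linear map by a minimax argument.

**Step 3: Lower bound by projection.** Project the true steady state onto linear functions of the noise. The projection is one of the linear processes allowed in Step 2. The estimated gap $\max_{a'}q(s,a')-q(s,a)$ is nonnegative, so its linear part is at most a logarithmic factor times its mean. Along any policy, these means telescope to the bias plus the policy's suboptimality.

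### 1.3. Notations

The norm $\|\cdot\|$ is the sup norm, and vector inequalities are coordinatewise. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

**Paper organization.** Section 2 gives the model and the bias characterization. Section 3 evaluates it on examples, and Section 4 treats averaging and extrapolation. Related work and all proofs are in Sections EC.1–EC.7.

## 2. Q-Learning with I.I.D. Noise

### 2.1. Model Setup

Let $\mathcal S$ be a finite state space and $\mathcal Z$ the set of $d$ state-action pairs. Let $P\in\mathbb R^{\mathcal Z\times\mathcal S}$ be the transition matrix, and define $J\in\mathbb R^{\mathcal Z\times \mathcal S}$ by $(Jv)(s,a)=v(s)$. A stationary policy $\pi$ has the matrix $(\Pi q)(s)=\sum_a\pi(a|s)q(s,a)$. Fix a deterministic optimal policy $\pi^*$, with matrix $\Pi^*$ and value function $v^*$. The action gaps and the noise at the fixed point are

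$$
\Delta=Jv^*-q^*\ge0,\qquad \xi_t(z)=r_t(z)+\gamma v^*(x_t(z))-q^*(z).
$$

Put $\sigma(z)^2=\operatorname{Var}\xi_t(z)$ and $\Sigma=\operatorname{diag}(\sigma^2)$.

**Assumption 1.** The samples $(r_t(z),x_t(z))$ are independent over $t$ and $z$ and identically distributed over $t$. Moreover, $|\xi_t(z)|\le R$ for some $R>0$.

For rewards in $[0,1]$, one may take $R=1+\max v^*-\min v^*$. Assumption 1 is in force throughout, and we write

$$
L=\log\frac{3dH(1+\|\Delta\|/R)}{\alpha},\qquad \lambda=\sqrt{\alpha HL}.
$$

Let $F(U)(s)=\max_a\{U(s,a)-\Delta(s,a)\}$. The error $U_t=q_t-q^*$ satisfies

$$
U_{t+1}(z)=(1-\alpha)U_t(z)+\alpha\gamma F(U_t)(x_t(z))+\alpha\xi_t(z).\tag{2}
$$

Each update is monotone, convex and contractive with modulus $1-\alpha/H$. Thus (2) has a unique stationary solution, and it satisfies $\|U_t\|\le HR$. From now on $U_t$ denotes this solution, and $b_\alpha=\mathbb EU_0$ is the bias.

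The *linearization* is the stationary solution of

$$
U^\circ_{t+1}=(1-\alpha)U^\circ_t+\alpha(\gamma P\Pi^*U_t^\circ+\xi_t).
$$

It has mean zero. Since $F(U)\ge\Pi^*U$, we also have $b_\alpha\ge0$.

### 2.2. Dimension-Free Universality

For a noise level $\eta\ge0$, let $Z$ be the stationary solution of

$$
dZ=(\gamma PF(Z)-Z)\,du+\eta\,\Sigma^{1/2}dB,\tag{3}
$$

where $B$ is a standard Brownian motion in $\mathbb R^{\mathcal Z}$. Define $\beta(\eta)=\|\mathbb EZ(0)\|$. This diffusion retains the action gaps through $F$.

**Theorem 1 (Universality of the Bias).** *If $\lambda\le c$, then*

$$
\beta\big((1-C\lambda)\sqrt\alpha\big)-C\lambda^2R\ \le\ \|b_\alpha\|\ \le\ \beta\big((1+C\lambda)\sqrt\alpha\big)+C\lambda^2R .
$$

The additive term $\lambda^2R=\alpha HLR$ is linear in $\alpha$ up to the logarithm. No lower bound on the gaps, variances or transition probabilities is required.

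### 2.3. Bias Characterization

Replace $F$ in (3) by an arbitrary matrix $K\in\mathbb R^{\mathcal S\times\mathcal Z}$, and set $\eta=1$. The matrix may have negative entries and may mix Q-values of different states. Call $(K,\Gamma)$ *admissible* if $\Gamma\succeq0$ solves the Lyapunov equation of this linear system:

$$
(I-\gamma PK)\Gamma+\Gamma(I-\gamma PK)^\top=\Sigma .\tag{4}
$$

The standard deviation of the estimated advantage of the pair $z$ is then

$$
\rho_{K,\Gamma}(z)=\big[(I-JK)\Gamma(I-JK)^\top\big]_{zz}^{1/2}.
$$

For $m\in\mathbb R_+^{\mathcal Z}$, define the **width**

$$
W(m)=\inf_{(K,\Gamma)\text{ admissible}}\ \sum_z m(z)\,\rho_{K,\Gamma}(z).\tag{5}
$$

It is concave, nondecreasing, positively homogeneous and upper semicontinuous. It depends only on $\gamma P$ and $\Sigma$.

Let $m_z^\pi(z')=\sum_{t\ge1}\gamma^t\,\mathbb P^\pi(z_t=z'\mid z_0=z)$ be the discounted occupancy measure. As $\pi$ ranges over stationary randomized policies, these measures fill the polytope

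$$
\mathcal M_z=\{m\ge0:\ J^\top m=\gamma P^\top(e_z+m)\},
$$

and $\langle m_z^\pi,\Delta\rangle=q^*(z)-q^\pi(z)$ (Puterman 1994, Section 6.9). Define

$$
\mathfrak B(\eta)=\max_z\ \max_{m\in\mathcal M_z}\big\{\eta W(m)-\langle m,\Delta\rangle\big\}.\tag{6}
$$

The function $\mathfrak B$ is convex and nondecreasing, with $\mathfrak B(0)=0$.

**Theorem 2 (Bias Characterization).** *For every MDP and every stepsize with $\lambda\le c$,*

$$
\mathfrak B\big(c\sqrt{\alpha/L}\big)-C\lambda^2R\ \le\ \|b_\alpha\|\ \le\ \mathbb E\|U_0-U_0^\circ\|\ \le\ \mathfrak B\big(C\sqrt{\alpha L}\big)+C\lambda^2R .
$$

For a fixed MDP, $\mathfrak B(\eta)/\eta$ tends as $\eta\to0$ to the largest width of an optimal policy. This is the counterpart of the coefficient $\mathbb EY$. At a positive stepsize, (6) shows that a policy contributes when its suboptimality is below $\sqrt\alpha$ times its width.

A logarithm in the upper bound is needed. With one state and $d\ge2$ identical actions, $\beta(\eta)\asymp\gamma H\eta\sigma\sqrt{\log d}$, whereas $\mathfrak B(\eta)\asymp\gamma H\eta\sigma$.

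## 3. Applications to Classes of MDPs

Every admissible pair gives an upper bound on the width. For instance, $K=\Pi$ shows that deterministic policies have width zero. The following bounds are often enough.

**Proposition 1 (Local Bounds).** *For $m=m_z^\pi$,*

$$
\frac1{15}\sum_{s,a}m(s,a)\big(1-\pi(a|s)\big)\sigma(s,a)\ \le\ W(m)\ \le\ \frac1{\sqrt2}\sum_{s,a}m(s,a)\sigma(s,a).
$$

In the examples below, $\gamma\ge1/2$.

**Persistent ties.** If a policy gives each action probability at most $1/2$ at every state with noise, its width is of order $\langle m,\sigma\rangle$, whatever the transition kernel. For example, take a state with two identical actions that pay $1$ and return with probability $\gamma$. Otherwise the process is absorbed in a state with reward zero. Then $\sigma^2\asymp H$ and $W\asymp H^{3/2}$. Through Theorem 4, this gives the exponent $H^4$ found by Li et al. (2024).

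**A spectrum of near-ties.** Suppose that $p(s)/2\le P(s|z)\le2p(s)$ for a distribution $p$, and that $\sigma(z)\asymp1$ and $R\asymp1$. Let $\Delta_2(s)$ be the smallest gap of an action other than $\pi^*(s)$. Every policy gives state $s$ an occupancy of order $Hp(s)$.

Any two rows of $e^{-u(I-\gamma P\Pi^*)}$ differ in $\ell_1$ by at most $2e^{-u/2}$. So $K=\Pi^*$ gives $\rho\le C$, with $\rho=0$ on the actions of $\pi^*$. For a lower bound, apply Proposition 1 to the policy that mixes the two best actions equally wherever $\Delta_2<c\eta$. We obtain

$$
cH\sum_sp(s)\big(c\eta-\Delta_2(s)\big)_+\le\mathfrak B(\eta)\le CH\sum_sp(s)\big(C\eta-\Delta_2(s)\big)_+ .
$$

If $p\{\Delta_2\le x\}\asymp x^\kappa$ at the relevant scales, with $0\le\kappa<1$, the bias is $H\alpha^{(1+\kappa)/2}$ up to logarithms. Thus large MDPs realize every exponent between the nonsmooth value $1/2$ and the smooth value $1$.

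**A ladder.** Take states $1,\dots,N$. In state $x$ one may *stay* or, if $x>1$, *descend* to $x-1$. All rewards have one fixed law on $[0,1]$ with variance $\sigma^2>0$, so all actions are optimal. Maximized over policies, the lower bound of Proposition 1 is $O(N)$ and the upper bound is of order $H$. The error is of the intermediate order $\sqrt{\alpha NH}$, and its limit law is explicit.

**Theorem 3 (Tracy–Widom Limit).** *On the ladder, let $N,H\to\infty$ with $N\le H^{1/4}$ and $\alpha\le H^{-2}$. Then*

$$
N^{1/6}\left(\frac{U_0(N,\mathrm{stay})}{\sigma\sqrt{\alpha H/2}}-2\sqrt N\right)
$$

*converges in law to the GUE Tracy–Widom distribution.*

## 4. Iterate Averaging and Extrapolation

### 4.1. Polyak-Ruppert Tail Averaging

In this subsection, rewards lie in $[0,1]$, $\gamma\ge1/2$ and $R=1+\max v^*-\min v^*$. For even $n$, let $\bar q_n=\frac2n\sum_{t=n/2}^{n-1}q_t$.

Let $n(\varepsilon)$ be the least $n$ for which some constant stepsize $\alpha\in(0,1]$ gives $\mathbb E\|\bar q_n-q^*\|\le\varepsilon$ from every $q_0\in[0,H]^{\mathcal Z}$. The stepsize may depend on the MDP. With $\mu_z^*=e_z+m_z^{\pi^*}$, define

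$$
\mathcal V=\max_z\sum_{z'}\mu_z^*(z')^2\sigma(z')^2,\qquad
\mathcal W_\varepsilon=\max_{z,\pi}\big\{W(m_z^\pi):\ q^*(z)-q^\pi(z)\le\varepsilon\big\}.
$$

**Theorem 4 (Sample Complexity of Every Instance).** *For every such MDP and every $0<\varepsilon\le1/4$,*

$$
n(\varepsilon)+\frac{H^2R}{\varepsilon}=\widetilde\Theta\left(\frac{\mathcal V+H\,\mathcal W_\varepsilon^2}{\varepsilon^2}+\frac{H^2R}{\varepsilon}\right).
$$

*In each direction, $\widetilde\Theta$ hides a factor of at most $C\log^2(dH/\varepsilon)$.*

The lower bound holds at the given MDP, with no supremum over nearby instances. It covers all constant stepsizes, including those outside the range of Theorem 2.

### 4.2. Richardson-Romberg Extrapolation

The extrapolation of Zhang et al. (2024) combines the stepsizes $\alpha$ and $2\alpha$. Its steady-state bias is

$$
b^{\rm RR}_\alpha=\frac{\sqrt2\,b_\alpha-b_{2\alpha}}{\sqrt2-1},
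$$

which is $o(\sqrt\alpha)$ on each fixed MDP. The next theorem shows that this gain is not uniform.

Given an MDP $M$, put $\Delta'(s,a)=\Delta(s,a)+\alpha R\,\mathbf 1\{a\ne\pi^*(s)\}$. For $h\ge1$, let $M_h$ be obtained by subtracting $h\Delta'-\Delta$ from the rewards. It has the same transitions, optimal value and noise $\xi$ as $M$. Its gaps $h\Delta'$ are larger, and its optimal policy is unique.

**Theorem 5 (Limit of Extrapolation).** *If $\lambda L\le c$, then for some $h\in[1,1/\alpha]$,*

$$
\|b_\alpha^{\rm RR}(M_h)\|\ \ge\ \frac{c\,\|b_\alpha(M)\|}{\log(1/\alpha)}-C\lambda^2R .
$$

Applied to the first example of Section 3, this shows that the extrapolated bias can still be $\sqrt{\alpha H^3}$, up to logarithms, at every sufficiently small stepsize.

## 5. Conclusion

The width of near-optimal policies determines the bias of constant-stepsize Q-learning, its distance from its linearization, and its excess sample complexity. Several questions remain.

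- The results assume synchronous sampling and bounded noise. We have not treated Markovian data or decaying stepsizes.
- The lower bound uses the sign of the estimated gaps. It does not apply to the operators of zero-sum games.
- We do not know a comparably explicit characterization without logarithmic factors.

## EC.1. Additional Related Work

**Results on Q-learning.** Overestimation caused by the maximum was described by Thrun and Schwartz (1993). Zhang and Xie (2024) and Wang (2026) give expansions under a unique optimal policy. The reduction to additive Gaussian noise is due to Zhang et al. (2024), and Zhang and Xie (2026) extend it to Markovian data. Both reductions keep the MDP fixed.

Wainwright (2019) compares Q-learning with an exponential average of its noise, which corresponds to $K=0$ in (5). Li et al. (2024) use the comparison with policy evaluation for $\pi^*$. Khamaru et al. (2021) prove local minimax bounds in terms of $\mathcal V$ and attain them by variance reduction. Li et al. (2023) obtain $\mathcal V$ as the leading term for averaged Q-learning under a Lipschitz condition on greedy policies.

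**Tools.** Our quadratic transforms are a form of the total-variance argument of Azar et al. (2013). Peng (2026) applies a quadratic transform to $q^*$ for a related purpose. Lemma 2 is a discrete analogue of the comparison theorem of Hajek (1985). Inequality (EC.8) is a Gaussian level-one inequality (cf. Talagrand 1996), and estimating a Gaussian width through a linear projection is familiar from the theory of $K$-convexity (Pisier 1989). Approximating a thin system by Brownian last-passage percolation follows Bodineau and Martin (2005).

## EC.2. Technical Lemmas

Let $T=\lceil10LH/\alpha\rceil$. For a forcing sequence $\zeta=(\zeta_0,\dots,\zeta_{T-1})$, let $\mathcal U[\zeta]=X_T$, where $X_0=0$ and

$$
X_{t+1}=(1-\alpha)X_t+\alpha\big(\gamma PF(X_t)+\zeta_t\big).\tag{EC.1}
$$

Define the linear map $\mathcal U^\circ$ in the same way, with $\Pi^*$ in place of $F$. Each coordinate of $\mathcal U$ is convex, and $\mathcal U\ge\mathcal U^\circ$. A nonzero initial condition changes $X_T$ by at most $e^{-10L}\|X_0\|$.

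Let $Z^\circ$ be the stationary solution of (3) with $\Pi^*$ in place of $F$, driven by the same $B$. The process $Z$ is the limit of the Picard iteration for

$$
Z(u)=\int_{-\infty}^u e^{-(u-u')}\big(\gamma PF(Z(u'))\,du'+\eta\Sigma^{1/2}dB(u')\big).\tag{EC.2}
$$

On stationary processes, this iteration contracts the norm $\mathbb E\|\cdot\|$ by the factor $\gamma$. The following properties pass to the limit.

- We have $Z\ge Z^\circ$, and both $\mathbb E\|Z\|$ and $\mathbb E\|Z^\circ\|$ are at most $dH\eta R$.
- The function $\beta$ is convex and nondecreasing in $\eta$, with $\beta(0)=0$.
- It is positively homogeneous in $(\eta,\Delta)$, and it is nonincreasing and $H$-Lipschitz in $\Delta$.

The flow of (3) contracts the sup norm at rate $1/H$. Hence $Z(0)$ is $\eta R\sqrt{H/2}$-Lipschitz in $B$ for the Cameron–Martin norm. Gaussian concentration gives

$$
\mathbb E\|Z\|\le\beta(\eta)+C\eta R\sqrt{H\log(2d)},\tag{EC.3}
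$$

and every coordinate of $Z$ and of $F(Z)$ has standard deviation at most $\eta R\sqrt H$. Bound (EC.3) also holds for $Z^\circ$.

**Lemma 1.** *Let $G_t=\sum_{j<t}\alpha(1-\alpha)^{t-1-j}\zeta'_j$ and $g=\max_{0\le t\le T,\,z}G_t(z)$. Then $\mathcal U[\zeta+\zeta']\le\mathcal U[\zeta]+Hg$. The same holds for $\mathcal U^\circ$.*

*Proof.* Let $X$ and $X'$ have forcings $\zeta+\zeta'$ and $\zeta$. If $X_t-G_t\le X'_t+\gamma Hg$, then $X_t\le X_t'+Hg$, and so $\gamma PF(X_t)\le\gamma PF(X'_t)+\gamma Hg$. By (EC.1), the first inequality then holds at time $t+1$. It holds at time zero because $g\ge0$. ∎

**Lemma 2.** *Let $\Phi$ be a convex function of the forcing sequence. Let $\theta_t(z)\in[a,a']$ be determined by the samples before time $t$, where $a\ge0$. Then*

$$
\mathbb E\Phi(a\xi)\le\mathbb E\Phi(\theta\xi)\le\mathbb E\Phi(a'\xi).
$$

*Proof.* For a convex $\psi$ and a centered bounded scalar $X$, the function $s\mapsto\mathbb E\psi(sX)$ is convex and minimized at zero. It is therefore nondecreasing on $[0,\infty)$. Replace the multipliers by $a$, or by $a'$, one coordinate at a time, starting at time $T-1$ and moving backward. At each replacement, all later multipliers are already constant. The noise variable concerned is then independent of its multiplier and of all other arguments of $\Phi$. ∎

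**Lemma 3.** *Let $\lambda\le1$, $a\in[0,2]$ and $\eta=a\sqrt\alpha$. There is a coupling of $\xi$ and $B$ such that*

$$
\mathbb E\|\mathcal U[a\xi]-Z(\alpha T)\|+\mathbb E\|\mathcal U^\circ[a\xi]-Z^\circ(\alpha T)\|\le C\alpha H\big(RL+\beta(\eta)\big).
$$

*Proof.* We use the following case of the theorem of Sakhanenko (1984). Any $T$ independent centered variables bounded by $R$ can be coupled with independent centered Gaussians of the same variances so that the largest absolute difference $S$ of their partial sums satisfies $\mathbb Ee^{cS/R}\le1+T$.

Apply this independently for each $z$, with Gaussians

$$
g_t=\alpha^{-1/2}\Sigma^{1/2}\big(B(\alpha t+\alpha)-B(\alpha t)\big).
$$

Then $\mathbb E\max_zS(z)\le CRL$. By summation by parts, the exponential averages of $\xi-g$ are bounded by $2\alpha\max_zS(z)$. Lemma 1 gives $\mathbb E\|\mathcal U[a\xi]-\mathcal U[ag]\|\le C\alpha HRL$.

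The sequence $Z(\alpha t)$ satisfies (EC.1) with forcing $ag_t+e_t$, where

$$
\|e_t\|\le2\sup_{0\le u\le\alpha}\|Z(\alpha t+u)-Z(\alpha t)\|.
$$

By (3) and (EC.3), $\mathbb E\|e_t\|\le C\alpha(\beta(\eta)+R\sqrt L)$. By contraction, these errors contribute at most $H\,\mathbb E\|e_0\|$. The initial condition contributes at most $e^{-10L}\mathbb E\|Z\|$. The same argument applies to the linear system. ∎

The last lemma gives a convex description of the width. A *response* is a function $k\in L^2(\mathbb R_+;\mathbb R^{\mathcal S\times\mathcal Z})$. Let $y_k$ solve

$$
\dot y_k=\gamma Pk-y_k,\qquad y_k(0)=\Sigma^{1/2},
$$

and let $\rho_k(z)$ be the $L^2$ norm of row $z$ of $y_k-Jk$. Each $\rho_k(z)$ is convex in $k$.

**Lemma 4.** $W(m)=\inf_k\langle m,\rho_k\rangle$.

*Proof.* Let $(K,\Gamma)$ be admissible, and put $G=I-\gamma PK$ and $y(u)=e^{-uG}\Sigma^{1/2}$. By (4),

$$
\Gamma=e^{-uG}\Gamma e^{-uG^\top}+\int_0^uyy^\top .
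$$

So $\int_0^\infty yy^\top\preceq\Gamma$, and $k=Ky$ is a response with $y_k=y$ and $\rho_k\le\rho_{K,\Gamma}$.

Conversely, let $k$ be a response. Put $\Gamma=\int y_ky_k^\top$. Choose $K$ so that the rows of $Ky_k$ are the $L^2$ projections of the rows of $k$ onto the span of the rows of $y_k$. Then $\int ky_k^\top=K\Gamma$. Since $y_k$ and $\dot y_k$ are square integrable, $y_k(u)\to0$. Integrating the derivative of $y_ky_k^\top$ gives (4). Projection does not increase norms, so $\rho_{K,\Gamma}\le\rho_k$. ∎

## EC.3. Proof of Theorem 1

**An a priori bound.** Decompose $U_0(z)-b_\alpha(z)$ into martingale differences by revealing the samples in time order. The difference $\delta_j$ for time $-j$ satisfies

$$
|\delta_j|\le2\alpha(R+\|U_{-j}\|)(1-\alpha/H)^{j-1}.
$$

For $p\ge2$, martingale differences obey $\|\sum_j\delta_j\|_{L^p}^2\le(p-1)\sum_j\|\delta_j\|_{L^p}^2$ (Rio 2009). Take $p=10L$, and let $M_p$ be the $L^p$ norm of $\|U_0\|$. Then

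$$
M_p\le\|b_\alpha\|+2d^{1/p}\sqrt{p\alpha H}\,(R+M_p).
$$

For small $\lambda$, this gives $M_p\le2\|b_\alpha\|+C\lambda R$. Set $D=C(\|b_\alpha\|+\lambda R)$ with $C$ large. Then $D\ge\lambda R$, and Markov's inequality gives

$$
\mathbb P(\|U_t\|>D)\le e^{-10L}.\tag{EC.4}
$$

**Removing the multiplicative noise.** Put $\kappa=\lambda/D$ and

$$
\phi_\pm(x)=(1\pm2\lambda)x\pm\kappa x^2 .
$$

On $[-D,D]$ we have $\phi_+'\in[1,1+4\lambda]$, $\phi_-'\in[1-4\lambda,1]$ and $|\phi_\pm(x)-x|\le3\lambda D$.

If $\|U\|\le D$ and $V=F(U)$, then $\|V\|\le D$ and

$$
\phi_+(V)\le F(\phi_+(U)),\qquad \phi_-(V)\ge F(\phi_-(U)).\tag{EC.5}
$$

For the first inequality, take a maximizing action, for which $U(s,a)-V(s)=\Delta(s,a)$, and use $\phi'_+\ge1$. For the second, use $U(s,a)-V(s)\le\Delta(s,a)$ for all $a$, together with $0\le\phi'_-\le1$.

Write $V_t=F(U_t)$ and $U_{t+1}=\bar U_t+\alpha(\xi_t+\chi_t)$, where

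$$
\bar U_t=(1-\alpha)U_t+\alpha\gamma PV_t,\qquad \chi_t(z)=\gamma\big(V_t(x_t(z))-PV_t(z)\big).
$$

Let $\omega_t(z)$ be the conditional variance of $\chi_t(z)$ given the past. Set $\theta^\pm_t=\phi'_\pm(\bar U_t)$ if $\|U_t\|\le D$, and $\theta^\pm_t=1$ otherwise.

Suppose that $\|U_t\|\le D$. Since $\phi_+$ is a convex quadratic vanishing at zero,

$$
\phi_+(\gamma PV_t)=P\phi_+(\gamma V_t)-\kappa\omega_t\le\gamma P\phi_+(V_t)-\kappa\omega_t .
$$

Expand $\phi_+(U_{t+1})$ around $\bar U_t$, and apply convexity and (EC.5). The sequence $X_t=\phi_+(U_t)$ satisfies

$$
X_{t+1}\le(1-\alpha)X_t+\alpha\Big(\gamma PF(X_t)+\theta^+_t\xi_t+\big[\theta_t^+\chi_t-\kappa\omega_t\big]+\kappa\alpha(R+2D)^2\Big).\tag{EC.6}
$$

To bound the bracket, fix $t\le T$ and a coordinate. Put $w_j=\alpha(1-\alpha)^{t-1-j}$ and

$$
S_t=\sum_{0\le j<t}w_j(\theta_j^+\chi_j-\kappa\omega_j)\mathbf 1\{\|U_j\|\le D\}.
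$$

Let $h=\kappa/(4\alpha)$. On $\{\|U_j\|\le D\}$ we have $|hw_j\theta^+_j\chi_j|\le\lambda\le1$. The conditional mean of $e^{hw_j\theta_j^+\chi_j}$ is therefore at most

$$
\exp(4h^2w_j^2\omega_j)\le\exp(hw_j\kappa\omega_j).
$$

Thus $\mathbb Ee^{hS_t}\le1$, and the maximum of $S_t$ over times and coordinates has mean at most $C\alpha L/\kappa$. By Lemma 1, the bracket contributes at most $CH\alpha L/\kappa=C\lambda D$ in expectation. The last term of (EC.6) contributes at most $H\kappa\alpha(R+2D)^2\le9\lambda D$.

The same argument applies to $\phi_-$, with the inequalities and the signs of the $\kappa$ terms reversed. By (EC.4), the event that $\|U_t\|>D$ for some $0\le t\le T$ has probability at most $(T+1)e^{-10L}$. On that event we use that $U_T$ and $\mathcal U[\theta^\pm\xi]$ are bounded by $2HR$. We conclude that there is a random variable $\mathcal E\ge0$ with

$$
\mathcal U[\theta^-\xi]-\mathcal E\le U_T\le\mathcal U[\theta^+\xi]+\mathcal E,\qquad \mathbb E\mathcal E\le C\lambda\|b_\alpha\|+C\lambda^2R.\tag{EC.7}
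$$

**Conclusion.** Take expectations in (EC.7), and apply Lemmas 2 and 3 to each coordinate. Rearranging gives

$$
(1-C\lambda)\,\beta\big((1-4\lambda)\sqrt\alpha\big)-C\lambda^2R\le\|b_\alpha\|\le(1+C\lambda)\,\beta\big((1+4\lambda)\sqrt\alpha\big)+C\lambda^2R.
$$

Since $\beta$ is convex and vanishes at zero, both prefactors can be moved into its argument. ∎

## EC.4. Proof of Theorem 2

We first treat the diffusion.

**Proposition 2.** *For all $\eta>0$ and $\ell\ge1$,*

$$
\text{(a)}\quad \beta(\eta)\ge\mathfrak B\big(\eta/(\ell+1)\big)-2\eta RH^{3/2}e^{-\ell^2/4},
$$

$$
\text{(b)}\quad \beta(\eta)\le\mathbb E\|Z-Z^\circ\|\le2\mathfrak B(\ell\eta)+C\ell^3d^2H^3(\eta R+\|\Delta\|)e^{-\ell^2/2}.
$$

### EC.4.1. Proof of Proposition 2(a)

Let $V=F(Z)$ and $w=\mathbb EV(0)$. The variable $V(0)$ depends only on the past of $B$. Its orthogonal projection onto Wiener integrals is therefore $\eta\int_{-\infty}^0k(-u)\,dB(u)$ for some response $k$. This projection commutes with time shifts. By (EC.2), the projection of $Z(0)$ is $\eta\int_{-\infty}^0y_k(-u)\,dB(u)$, and $\mathbb EZ(0)=\gamma Pw$.

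Consider the vector of estimated gaps

$$
X=JV(0)-Z(0)+\Delta\ \ge0 .
$$

The projection of $X(z')$ has standard deviation $\eta\rho_k(z')$. If this is nonzero, let $g$ be the projection normalized to be standard Gaussian. Nonnegativity of $X$ and $\mathbb E(g-\ell)_+^2\le e^{-\ell^2/2}$ give

$$
\eta\rho_k(z')=\mathbb E[X(z')g]\le\ell\,\mathbb EX(z')+\|X(z')\|_{L^2}\,e^{-\ell^2/4}.\tag{EC.8}
$$

Moreover, $\|X(z')\|_{L^2}\le\mathbb EX(z')+2\eta R\sqrt H$.

For $m\in\mathcal M_z$, the defining equation of $\mathcal M_z$ gives

$$
\langle m,\mathbb EX\rangle=\langle J^\top m-\gamma P^\top m,w\rangle+\langle m,\Delta\rangle=\mathbb EZ(0)(z)+\langle m,\Delta\rangle .
$$

Multiply (EC.8) by $m(z')$ and sum over $z'$. Since $m$ has mass at most $H$, Lemma 4 yields

$$
\eta W(m)\le(\ell+1)\big(\beta(\eta)+\langle m,\Delta\rangle\big)+2\eta RH^{3/2}e^{-\ell^2/4}.
$$

Divide by $\ell+1$ and maximize over $z$ and $m$. ∎

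### EC.4.2. Proof of Proposition 2(b)

The first inequality holds because $\mathbb EZ^\circ=0$. For the second, start $Z$ and $Z^\circ$ from zero at time zero and evaluate them at time $u_0=H\ell^2$. This differs from the stationary version by at most $2dH\eta Re^{-\ell^2}$ in expectation.

Fix $z$. The function $\langle m,\ell\eta\rho_k-\Delta\rangle$ is convex in $k$, and it is linear in $m$ on the compact convex set $\mathcal M_z$. Hence $\inf_k$ and $\max_m$ can be interchanged (Fan 1953). By Lemma 4, there is a response $k$ with

$$
\langle m,\ell\eta\rho_k-\Delta\rangle\le\bar B:=\mathfrak B(\ell\eta)+\eta Re^{-\ell^2/2}\qquad\text{for all }m\in\mathcal M_z.\tag{EC.9}
$$

The admissible pair $(0,\Sigma/2)$ shows that $\bar B\le2\ell\eta HR$.

Define

$$
\hat V(u)=\eta\int_0^uk(u-u')\,dB(u'),\qquad \hat Z(u)=\eta\int_0^uy_k(u-u')\,dB(u'),
$$

and put $A=\hat Z-J\hat V$. Each $A(u)(z')$ is centered Gaussian with standard deviation at most $\eta\rho_k(z')$. By the stochastic Fubini theorem, $\hat Z$ solves (3) with $\hat V$ in place of $F(Z)$.

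Let $\Pi_u$ be a measurable choice of greedy policy matrix, so that $F(Z(u))=\Pi_u(Z(u)-\Delta)$. Since $\Pi_uJ=I$, the difference $X=Z-\hat Z$ satisfies

$$
\dot X=\gamma P\Pi_u(X+A-\Delta)-X,\qquad X(0)=0.
$$

Set $\Pi_u=\Pi^*$ for $u<0$. For each sample path, solve the adjoint equation

$$
\dot\mu=\nu-\mu,\qquad \nu(u)=\gamma\Pi_{u_0-u}^\top P^\top\mu(u),\qquad \mu(0)=e_z .
$$

Differentiating $\langle\mu(u),X(u_0-u)\rangle$ gives

$$
X(u_0)(z)=\int_0^{u_0}\langle\nu(u),A(u_0-u)-\Delta\rangle\,du .
$$

Let $m=\int_0^\infty\nu$. Then $\int_0^\infty\mu=e_z+m$, so $m\in\mathcal M_z$. After time $u_0$, the vector $\nu$ charges only actions with zero gap. Therefore (EC.9) implies

$$
X(u_0)(z)\le\bar B+\int_0^{u_0}\big\langle\nu(u),(|A(u_0-u)|-\ell\eta\rho_k)_+\big\rangle\,du.\tag{EC.10}
$$

Because $\nu$ depends on the noise, we need a deterministic bound on it. From $\dot\mu\ge-\mu$ we get $\mu(u)\le\int_0^\infty\mu$, and hence $\nu(u)(s,a)\le(J^\top m)(s)$.

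Take a stationary policy with occupancy $m$, and modify it to play $a$ in state $s$. This does not change the discounted probability of reaching $s$. The new occupancy $m'\in\mathcal M_z$ thus satisfies $m'(s,a)\ge(J^\top m)(s)/H$. Applying (EC.9) to $m'$ gives

$$
\nu(u)(s,a)\,\ell\eta\rho_k(s,a)\le H(\bar B+H\|\Delta\|).
$$

A standard Gaussian $g$ satisfies $\mathbb E(|g|/\ell-1)_+\le e^{-\ell^2/2}$. So the integral in (EC.10) has mean at most

$$
u_0\,dH(\bar B+H\|\Delta\|)e^{-\ell^2/2}.
$$

The same computation with $\Pi_u\equiv\Pi^*$ and $-A$ in place of $A$ bounds $(\hat Z-Z^\circ)(u_0)(z)$. Thus $(Z-Z^\circ)(u_0)(z)$ lies between zero and $2\bar B$ plus two such integrals. Summing the integrals over $z$ proves (b). ∎

### EC.4.3. Completion of the Proof

Take $\ell^2=40L$. For $\eta\le2$, both error terms in Proposition 2 are at most $C\alpha R$. The first inequality of Theorem 2 follows from Theorem 1 and part (a). The second follows from $\mathbb EU^\circ_0=0$.

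For the third, let $\Phi(\zeta)=\|\mathcal U[\zeta]-\mathcal U^\circ[\zeta]\|$. This function is convex, because each coordinate of $\mathcal U-\mathcal U^\circ$ is convex and nonnegative. By (EC.7),

$$
\|U_T-\mathcal U^\circ[\xi]\|\le\Phi(\theta^+\xi)+\sum_\pm\|\mathcal U^\circ[(\theta^\pm-1)\xi]\|+\mathcal E .
$$

Each coordinate of $\mathcal U^\circ[(\theta^\pm-1)\xi]$ is a sum of martingale differences bounded by $4\lambda R\alpha(1-\alpha/H)^j$, $j\ge0$. By Azuma's inequality, the two middle terms have mean at most $C\lambda^2R$. Lemmas 2 and 3, together with part (b) at $\eta=2\sqrt\alpha$, give

$$
\mathbb E\Phi(\theta^+\xi)\le\mathbb E\Phi(2\xi)\le C\mathfrak B(2\ell\sqrt\alpha)+C\lambda^2R .
$$

Also $\|U_T^\circ-\mathcal U^\circ[\xi]\|\le HRe^{-10L}$. The term $C\lambda\|b_\alpha\|$ in $\mathbb E\mathcal E$ is at most $\frac12\mathbb E\|U_T-U_T^\circ\|$ and can be absorbed on the left. Finally, convexity of $\mathfrak B$ moves the factor $C$ into its argument. ∎

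## EC.5. Proofs for Section 3

### EC.5.1. Proof of Proposition 1

The admissible pair $(0,\Sigma/2)$ gives the upper bound.

For the lower bound, fix a response $k$, and put $A=y_k-Jk$ and $G=I-\gamma P\Pi$. Since $k=\Pi y_k-\Pi A$,

$$
y_k(u)=e^{-uG}\Sigma^{1/2}-\int_0^ue^{-(u-u')G}\gamma P\Pi A(u')\,du'.
$$

For a matrix $X$ with rows $X_{z'}$, let $|X|_m=\sum_{z'}m(z')\|X_{z'}\|_2$. We have $m^\top\gamma P\Pi\le m^\top$. So left multiplication by $\gamma P\Pi$ or by $e^{-uG}$ does not increase $|\cdot|_m$.

Let $Q$ be the symmetric block-diagonal matrix with entries

$$
Q_{(s,a),(s,a')}=m(s,a)\big(\mathbf 1\{a=a'\}-\pi(a'|s)\big).
$$

Then $QJ=0$, so $Qy_k=QA$. Also $|\operatorname{tr}(QX)|\le\sqrt2\,|X|_m$. It follows that

$$
\operatorname{tr}(Qe^{-uG}\Sigma^{1/2})\le\sqrt2\Big(|A(u)|_m+\int_0^u|A(u')|_m\,du'\Big).\tag{EC.11}
$$

The entries of $e^{-uG}-e^{-u}I$ lie in $[0,1-e^{-u}]$, and the negative entries in row $z'$ of $Q$ sum to $-Q_{z'z'}$. For $u\le1/2$, we therefore have

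$$
(Qe^{-uG})_{z'z'}\ge(2e^{-u}-1)Q_{z'z'}\ge Q_{z'z'}/5 .
$$

Integrate (EC.11) over $[0,1/2]$ and apply the Cauchy–Schwarz inequality. This gives $\frac1{10}\sum_{z'}Q_{z'z'}\sigma(z')\le\frac32\langle m,\rho_k\rangle$. Lemma 4 completes the proof. ∎

### EC.5.2. Proof of Theorem 3

Transitions are deterministic, so (2) is (EC.1) with forcing $\xi$. Take $R=1$. Proposition 2(b) and $\alpha\le H^{-2}$ give $\beta(\sqrt\alpha)\le C\sqrt L$. By Lemma 3, we may replace $U_0$ by the diffusion, with mean error

$$
C\alpha HL=o\big(\sqrt{\alpha H}\,N^{-1/6}\big).
$$

Since $\Delta=0$, we may rescale so that $\eta\sigma=1$. We may also start the diffusion from zero and observe it at time $u_0=H\log^2H$.

Let $Z_x$ and $Z'_x$ be the stay and descend coordinates, and let $V_x=\max(Z_x,Z'_x)$, with $V_1=Z_1$. Then

$$
dZ_x=(\gamma V_x-Z_x)\,du+dB_x,\qquad dZ'_x=(\gamma V_{x-1}-Z_x')\,du+dB_x' .
$$

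Set $\Lambda_1=Z_1$ and

$$
\Lambda_x(u)=\max_{0\le u'\le u}\Big\{e^{-(u-u')/H}\Lambda_{x-1}(u')+\int_{u'}^ue^{-(u-v)/H}dB_x(v)\Big\}.
$$

In the clock $\frac H2(e^{2u/H}-1)$, the process $e^{u/H}\Lambda_x(u)$ is the last-passage value across $x$ independent Brownian motions. As a process, this value has the law of the largest eigenvalue of an $x\times x$ Hermitian Brownian motion (O'Connell and Yor 2002; Baryshnikov 2001 at a fixed time). Thus $\Lambda_x$ has the law of the largest eigenvalue of a Hermitian Ornstein–Uhlenbeck process.

Put $\omega=C(\sqrt N+\log H)$. By Weyl's inequality, Gaussian operator norm bounds and a union bound, the following hold for all $x$ and all $u,u'\le u_0$, with probability tending to one:

$$
|\Lambda_x(u)-\Lambda_x(u')|\le\omega(1+|u-u'|),\qquad|\Lambda_x(u)|\le\omega H,\qquad\Big|\int_0^ue^{v-u}dB_x(v)\Big|\le\omega .
$$

The last bound also holds for $B'_x$. We work on this event.

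Suppose that $|V_{x-1}-\Lambda_{x-1}|\le\delta$ on $[0,u_0]$. Solving the equation for $Z_x'$ gives $|Z'_x-\Lambda_{x-1}|\le\delta+4\omega$.

For an upper bound on $Z_x$, note that

$$
d(Z_x-\Lambda_x)\le\big[-(Z_x-\Lambda_x)/H+\gamma(Z_x'-Z_x)_+\big]du .
$$

Since $\Lambda_x\ge\Lambda_{x-1}$, the right side is negative whenever $Z_x-\Lambda_x>\delta+4\omega$. Hence $Z_x\le\Lambda_x+\delta+4\omega$.

For a lower bound, using $V_x\ge Z_x'$ in the equation for $Z_x$ gives $Z_x\ge\Lambda_{x-1}-\delta-8\omega$. Using $V_x\ge Z_x$ gives $dZ_x\ge-Z_x\,du/H+dB_x$. By the definition of $\Lambda_x$, these two facts imply $Z_x\ge\Lambda_x-\delta-8\omega$.

Therefore both $Z_x$ and $V_x$ are within $\delta+8\omega$ of $\Lambda_x$. By induction,

$$
|Z_N-\Lambda_N|\le8N\omega=o\big(\sqrt H\,N^{-1/6}\big).
$$

Finally, $\Lambda_N(u_0)$ has the law of $\sqrt{H(1-e^{-2u_0/H})/2}$ times the largest eigenvalue $\lambda_{\max}$ of an $N\times N$ GUE matrix with unit-variance entries. The variable $N^{1/6}(\lambda_{\max}-2\sqrt N)$ converges to the GUE Tracy–Widom law (Tracy and Widom 1994). ∎

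## EC.6. Proof of Theorem 4

The following lemma lets us handle large stepsizes.

**Lemma 5.** *If $0<\alpha'\le\alpha\le1$, then $b_{\alpha'}\le b_\alpha$.*

*Proof.* Let $\mathcal P_\alpha$ be the transition operator of (1). It preserves the class of convex nondecreasing functions. For $\psi$ in this class and $\kappa=\alpha'/\alpha$, convexity gives

$$
\mathcal P_{\alpha'}\psi\le(1-\kappa)\psi+\kappa\mathcal P_\alpha\psi .
$$

Hence $\mathbb E\,\mathcal P_{\alpha'}\psi(q^{(\alpha)})\le\mathbb E\psi(q^{(\alpha)})$. Iterating and passing to the limit gives $\mathbb E\psi(q^{(\alpha')})\le\mathbb E\psi(q^{(\alpha)})$. Take $\psi$ to be a coordinate. ∎

Let $n^*$ be the expression inside $\widetilde\Theta$, and let $L_\varepsilon=\log(dH/\varepsilon)$. Note that $n^*$ is bounded by a polynomial in $H/\varepsilon$. We have

$$
\mathfrak B(\eta)\ge\eta\mathcal W_\varepsilon-\varepsilon,\qquad\text{and}\qquad \mathfrak B(\eta)\le\eta\mathcal W_\varepsilon\ \text{ if }\ \eta\mathcal W_\varepsilon\le\varepsilon.\tag{EC.12}
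$$

The first bound is immediate. For the second, suppose that $m\in\mathcal M_z$ has $\langle m,\Delta\rangle=g>\varepsilon$. Mix $m$, with weight $\varepsilon/g$, with $m_z^{\pi^*}$. Monotonicity and homogeneity of $W$ give $W(m)\le g\mathcal W_\varepsilon/\varepsilon$. So this $m$ contributes at most zero to (6).

**Upper bound.**Take $n$ to be the first even integer above $C_1L_\varepsilon^2n^*$, and take $\alpha=2H\log(4H/\varepsilon)/n$. After time $n/2$, the iterates are within $\varepsilon/4$ of the stationary chain. If $C_1$ is large, Theorem 2 and (EC.12) give $\mathbb E\|U_t-U_t^\circ\|\le\varepsilon/4$.

Let $G=I-\gamma P\Pi^*$. The matrices $\alpha(I-\alpha G)^i$, $i\ge0$, are nonnegative, and row $z$ of their sum is $\mu^*_z$. Coordinate $z$ of the tail average of $U^\circ$ is therefore $\sum_j\langle c_j,\xi_j\rangle$, where $0\le c_j\le2\mu_z^*/n$ and $\sum_jc_j=\mu_z^*$. Its variance is at most $2\mathcal V/n$, and its summands are bounded by $2HR/n$. Bernstein's inequality bounds the expected sup norm by

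$$
C\sqrt{\mathcal VL_\varepsilon/n}+CHRL_\varepsilon/n\le\varepsilon/2 .
$$

**Lower bound.**

Suppose that $(n,\alpha)$ achieves accuracy $\varepsilon$. We may assume that $n\le n^*$. The runs started from $0$ and from $H\mathbf 1$ differ by exactly $H(1-\alpha/H)^t\mathbf 1$. Thus $H(1-\alpha/H)^n\le2\varepsilon$, which forces $\alpha\ge H/(2n)$.

The stationary chain starts in $[0,H]^{\mathcal Z}$, independently of future samples. Its tail-averaged error $\bar U$ therefore satisfies $\mathbb E\|\bar U\|\le\varepsilon$. In particular, $\|b_\alpha\|\le\varepsilon$.

*The width term.* Put $n'=n+CL_\varepsilon H^2R/\varepsilon$ and $\alpha'=H/(2n')\le\alpha$. By Lemma 5, $\|b_{\alpha'}\|\le\varepsilon$. Theorem 2 applies at $\alpha'$, with additive error at most $\varepsilon$. With (EC.12), it gives $c\sqrt{\alpha'/L_\varepsilon}\,\mathcal W_\varepsilon\le3\varepsilon$, that is,

$$
H\mathcal W_\varepsilon^2/\varepsilon^2\le CL_\varepsilon n'.\tag{EC.13}
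$$

*The variance term.* Let $\tilde U$ be the stationary solution of (2) with $\Pi^*$ in place of $F$. Then $\tilde U\le U$ and $\mathbb E\tilde U=0$. Choose $z$ attaining $\mathcal V$, and let $X$ be the tail average of $\tilde U_t(z)$. We have $\mathbb E|X|=2\mathbb EX_+\le2\varepsilon$.

Independence and $\mathbb E\tilde U_j=0$ give

$$
\mathbb E[\tilde U_t\xi_j^\top]=\alpha(I-\alpha G)^{t-1-j}\Sigma\quad\text{for }j<t,
$$

and this expectation is zero for $j\ge t$. Let $T'=\lceil CL_\varepsilon n\rceil$ and $S=\sum_{j=-T'}^{n-1}\langle\mu_z^*,\xi_j\rangle$. Then

$$
\mathbb E[XS]\ge\mathcal V-H^2R^2e^{-\alpha T'/H}\ge\mathcal V-\varepsilon .
$$

By Bernstein's inequality, $|S|\le CL_\varepsilon(\sqrt{n\mathcal V}+HR)$ outside an event whose probability is at most any prescribed power of $\varepsilon/H$. Since $|XS|$ is bounded by a polynomial in $H/\varepsilon$ and $L_\varepsilon$, and the exceptional probability is in fact at most $e^{-C'L_\varepsilon}$ for any prescribed $C'$, this event contributes at most $\varepsilon$ to $\mathbb E[XS]$. Hence $\mathcal V\le C\varepsilon L_\varepsilon(\sqrt{n\mathcal V}+HR)$, and so

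$$
\mathcal V/\varepsilon^2\le CL_\varepsilon^2\,(n+HR/\varepsilon).
$$

Together with (EC.13), this proves $n^*\le CL_\varepsilon^2(n+H^2R/\varepsilon)$. ∎

## EC.7. Proof of Theorem 5

For $h>0$, let $\varphi(h)$ be the value of $\beta(\sqrt\alpha)$ when the gaps are $h\Delta'$. The function $\varphi$ is nonincreasing. By homogeneity, the value at noise level $a\sqrt\alpha$ is $a\varphi(h/a)$.

Put $\tau=2^{1/6}$. For $1\le h\le1/\alpha$, the logarithm associated with $M_h$ is at most $CL$. Theorem 1 therefore gives

$$
\|b_\alpha(M_h)\|\le(1+C\lambda)\varphi(h/\tau)+C\lambda^2R,
$$

$$
\|b_{2\alpha}(M_h)\|\ge\sqrt2\,(1-C\lambda)\varphi(h/\tau^2)-C\lambda^2R .
$$

By the triangle inequality,

$$
\|b_\alpha^{\rm RR}(M_h)\|\ge\varphi(h/\tau^2)-\varphi(h/\tau)-C\lambda\varphi(\tau^{-2})-C\lambda^2R.\tag{EC.14}
$$

Choose the integer $j_*$ with $\tau^{j_*}\le1/\alpha<\tau^{j_*+1}$. At $h=\tau^{j_*-1}$, every action outside $\pi^*$ has gap at least $R/2$. The choice $K=\Pi^*$ gives $\rho=0$ on the actions of $\pi^*$ and $\rho\le R\sqrt{2H}$ elsewhere. For small $\lambda$, it follows that $\mathfrak B(C\sqrt{\alpha L})=0$ for these gaps. Proposition 2(b) then gives $\varphi(\tau^{j_*-1})\le C\alpha R$.

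Average (EC.14) over $h=\tau^j$ for $0\le j\le j_*$. The differences telescope. So for one of these values of $h$,

$$
\|b_\alpha^{\rm RR}(M_h)\|\ge\Big(\frac1{j_*+1}-C\lambda\Big)\varphi(\tau^{-2})-C\lambda^2R\ \ge\ \frac{c\,\varphi(\tau^{-2})}{\log(1/\alpha)}-C\lambda^2R,
$$

where the last step uses $\lambda L\le c$.

Replacing $\Delta$ by $\Delta'$ changes $\beta$ by at most $\alpha HR$. Theorem 1, applied to $M$, thus gives $\|b_\alpha(M)\|\le2\varphi(\tau^{-2})+C\lambda^2R$. This completes the proof. ∎
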